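\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BL}{\mathbf{L}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\BU}{\mathbf{U}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\Ba}{\mathbf{a}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\BTh}{\boldsymbol{\Theta}}
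\newcommand{\eps}{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the Mutual Information of Non-Centered Non-Separable Gaussian MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rician Weichselberger channels and holographic multiple-input multiple-output (MIMO) channels both reduce to a deterministic matrix plus a circular Gaussian matrix with a variance profile. Zhang, Song, and Letaief established a central limit theorem for the mutual information (MI) of this model, with an explicit variance. It holds at a fixed signal-to-noise ratio, for proportionally growing dimensions, a deterministic part of bounded norm, and a bounded non-degenerate profile. We give a short proof of their theorem that assumes no result from random matrix theory. The fading is run as a Brownian motion while the noise level follows a characteristic line. It\^o's formula then writes the MI as its deterministic equivalent, plus a continuous martingale, plus a remainder. One application of Gr\"onwall's inequality bounds the remainder, and a second evaluates the quadratic variation of the martingale. Under the same assumptions, the proof also shows that the ergodic MI is within $O(M^{-1/2})$ of its deterministic equivalent, where $M$ is the transmit dimension.
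\end{abstract}

\begin{IEEEkeywords}
Mutual information, central limit theorem, variance profile, Rician channel, It\^o calculus.
\end{IEEEkeywords}

\section{Introduction}

The outage probability of a multiple-input multiple-output (MIMO) link is determined by the distribution of its mutual information (MI). For large arrays, this distribution is usually approximated through a central limit theorem (CLT). The Rician Weichselberger model~\cite{weich} and the Fourier plane-wave model of holographic MIMO~\cite{pizzo} both lead to a matrix of independent Gaussian entries. A line-of-sight (LoS) path makes this matrix non-centered. Joint correlation between the two ends makes it non-separable, meaning that the variances do not factor into a receive term and a transmit term.

Zhang, Song, and Letaief~\cite[Theorem~1]{zsl} obtained the CLT for such channels and expressed the variance as a log-determinant. Their proof rests on a long resolvent computation. The purpose of this paper is to prove the same theorem by a short, self-contained argument.

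\subsection{Existing Works}

Table~\ref{tab} lists the most relevant CLTs and the methods used to prove them.

\begin{table}[ht]
\caption{Proofs of the CLT for the MI.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Separable & Non-separable\\
\hline
Centered & Gaussian integration by parts~\cite{hklnp} & Column-wise martingale~\cite{hln08}\\
\hline
Non-centered & Column-wise martingale~\cite{hkns} & Column-wise martingale~\cite{zsl}; Brownian flow (this paper)\\
\hline
\end{tabular}
\end{table}

\textbf{First-order analysis:} Hachem \textit{et al.}~\cite{hln07} found the deterministic equivalent of the normalized MI for non-centered non-separable channels. For separable Gaussian channels, Dumont \textit{et al.}~\cite{dumont} showed that the error in the unnormalized ergodic MI is $O(M^{-1})$. Zhuang \textit{et al.}~\cite{zhuang} recently studied the ergodic MI of centered Gaussian channels with general correlation.

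\textbf{Second-order analysis:} The centered separable case was treated in~\cite{hklnp} by integration by parts and the Poincar\'e--Nash inequality. The proofs in~\cite{hln08,hkns,zsl} reveal the columns of the channel one at a time and apply the CLT for martingale differences. Erd\H{o}s and Lee~\cite{erdoslee} proved a CLT for non-centered correlated Hermitian matrices. It concerns mesoscopic scales, builds on local laws, and requires a fullness condition that excludes the block matrices arising here. We know of no proof of the theorem of~\cite{zsl} other than the original one.

\textbf{Dynamical methods:} Cabanal-Duvillard~\cite{cabanal} and Guionnet~\cite{guionnet} used stochastic calculus to prove CLTs for Gaussian matrices. Resolvents were followed along characteristics by Huang and Landon~\cite{huanglandon}, who obtained a CLT in this way, and by von Soosten and Warzel~\cite{vsw}. Vector-valued characteristics appear in~\cite{erdosriabov}. The work closest to ours in method is that of Dubova and Yang~\cite{dy} on delocalization for centered band matrices with a doubly stochastic profile. Our resolvent equation~\eqref{dG}, our Riccati equation~\eqref{riccati}, and the comparison with its noiseless solution are adapted from their Lemmas~6 and~7. We derive all of them below.

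\subsection{Challenges}

When the columns are revealed one at a time, the $j$-th conditional variance involves the product of a resolvent and its conditional expectation. In~\cite{zsl}, these products are evaluated in three stages. First, bilinear forms of the resolvent are replaced by deterministic equivalents, whose proof is referred to earlier work. Next, many rank-one expansions produce an approximate linear system with $2j$ unknowns for each $j$. Finally, Cramer's rule and estimates on determinants turn the sum of the solutions into a log-determinant. A short proof has to avoid all three stages, including the imported first one.

\subsection{Contribution}

\begin{itemize}
\item We prove the CLT of~\cite{zsl} for circular Gaussian fading at any fixed signal-to-noise ratio (SNR), under assumptions \textbf{A.1}--\textbf{A.3} below, which follow from those of~\cite{zsl}. The resolvent in our proof equals its deterministic equivalent at time zero, so no separate convergence theorem for it is needed. The variance appears as the elementary integral
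\[
\int_0^1\Tr\,\BL_0(\BI-t\BL_0)^{-1}\,\dd t=-\log\det(\BI-\BL_0)
\]
for an explicit matrix $\BL_0$.
\item The exact identity~\eqref{decomp} behind the proof also bounds the bias of the ergodic MI by $O(M^{-1/2})$. This justifies the outage approximation proposed in~\cite{zsl}. Moreover, the error bounds do not depend on the LoS matrix, and the bound on its spectral norm can be relaxed to a bound on its power per antenna (Remark~\ref{rem}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec_model} describes the model, and Section~\ref{sec_main} states the results. Section~\ref{sec_proof} contains the proof, and Section~\ref{sec_con} concludes. The Appendix matches our notation with that of~\cite{zsl} by one block inversion.

\textit{Notations:} Bold letters are matrices and vectors. The superscripts $*$, $T$, and $H$ mean conjugate, transpose, and conjugate transpose. We write $\odot$ for the entrywise product, $\one$ for the all-ones vector, $\jmath=\sqrt{-1}$, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar or vector $\xi$, we put $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$. Inequalities between vectors are entrywise. The quadratic variation of a martingale $m$ is $\langle m\rangle$, and $\Phi$ is the standard normal distribution function.

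\section{System Model and Problem Formulation}
\label{sec_model}

Consider the $N\times M$ channel matrix
\begin{equation}
\label{model}
\BH=\BA+\Sig^{\circ\frac12}\odot\BX .
\end{equation}
Here $\BA=[\Ba_1,\dots,\Ba_M]$ is the deterministic LoS component, $\Sig=(\sigma_{i,j}^2)$ is the variance profile, $\Sig^{\circ\frac12}=(\sigma_{i,j})$, and the entries of $\BX$ are independent $\mathcal{CN}(0,1/M)$ variables. At SNR $1/\zeta$, with $\zeta>0$ fixed, the MI is
\begin{equation}
C_M(\zeta)=\log\det\left(\BI_N+\zeta^{-1}\BH\BH^H\right).
\end{equation}
The Weichselberger and holographic channels take this form after a change of bases and a rescaling of the SNR~\cite[Section~II]{zsl}. The problem is to find the limiting distribution of $C_M(\zeta)$ as $M\to\infty$ with $N=N(M)$.

Circular Gaussian entries are also the setting of the proof in~\cite{zsl} (see Lemma~4 there). The variance formula is not valid for general i.i.d.\ entries: already for $\BA=\zero$, a nonzero fourth cumulant adds a term~\cite[Theorems~3.1 and~3.2]{hln08}.

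\section{Main Results}
\label{sec_main}

We make the following assumptions, in which $\sigma_{\max}$ and $a_{\max}$ do not depend on $M$.

\textbf{A.1}: $0<\inf_M N/M\le\sup_M N/M<\infty$.

\textbf{A.2}: $0\le\sigma_{i,j}\le\sigma_{\max}$ for all $i,j$, and $\inf_M M^{-2}\sum_{i,j}\sigma_{i,j}^2>0$.

\textbf{A.3}: $\|\BA\|\le a_{\max}$.

Assumptions \textbf{A.1} and \textbf{A.3} are those of~\cite{zsl}. Assumption \textbf{A.2} is weaker than its counterpart there, which asks for positive variances and a lower bound on every row and column average.

\subsection{First-order Analysis}

Let $\BD_j=\diag(\sigma_{i,j}^2,\ i\in[N])$ and $\widetilde{\BD}_i=\diag(\sigma_{i,j}^2,\ j\in[M])$. The deterministic equivalent is defined through the equations
\begin{equation}
\label{fixed}
\delta_j=\frac1M\Tr\BD_j\BT,\quad j\in[M],\qquad
\widetilde\delta_i=\frac1M\Tr\widetilde{\BD}_i\widetilde{\BT},\quad i\in[N],
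\end{equation}
where $\Om=\diag(1+\delta_j,\ j\in[M])$, $\widetilde{\Om}=\diag(1+\widetilde\delta_i,\ i\in[N])$, and
\begin{equation}
\label{Tdef}
\BT=\left(\zeta\widetilde{\Om}+\BA\Om^{-1}\BA^H\right)^{-1},\qquad
\widetilde{\BT}=\left(\zeta\Om+\BA^H\widetilde{\Om}^{-1}\BA\right)^{-1}.
\end{equation}
For nonnegative $\delta_j$ and $\widetilde\delta_i$, both matrices in~\eqref{Tdef} are positive definite with norm at most $1/\zeta$. Hence Brouwer's theorem gives a nonnegative solution of~\eqref{fixed}. We fix any such solution. In particular, our results cover the one constructed in~\cite[Theorem~2.4]{hln07} and used in~\cite{zsl}. The deterministic equivalent of the MI is
\begin{equation}
\label{Cbar}
\overline C_M(\zeta)=\log\det\Om-\log\det(\zeta\BT)-\frac{\zeta}{M}\sum_{i,j}\sigma_{i,j}^2[\BT]_{i,i}[\widetilde{\BT}]_{j,j}.
\end{equation}

\subsection{Second-order Analysis}

\subsubsection{Notations}
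Following~\cite{zsl}, define the $M\times M$ matrices
\begin{equation}
\label{coef}
\begin{aligned}
[\boldsymbol\Pi]_{j,k}&=\frac{\Ba_k^H\BT\BD_j\BT\Ba_k}{M(1+\delta_k)^2},&
[\boldsymbol\Gamma]_{j,k}&=\frac{\Tr\BD_j\BT\BD_k\BT}{M^2},\\
[\boldsymbol\Xi]_{j,k}&=\frac{|\Ba_j^H\BT\Ba_k|^2\,1_{\{j\ne k\}}}{(1+\delta_j)^2(1+\delta_k)^2},\qquad&
\widetilde{\boldsymbol\Lambda}&=\zeta^2\diag\big([\widetilde{\BT}]_{j,j}^2,\ j\in[M]\big),
\end{aligned}
\end{equation}
and the $2M\times2M$ matrix
\begin{equation}
\BB_M=\begin{bmatrix}\boldsymbol\Pi&\boldsymbol\Gamma\\ \boldsymbol\Xi+\widetilde{\boldsymbol\Lambda}&\boldsymbol\Pi^T\end{bmatrix}.
\end{equation}

\subsubsection{Asymptotic Distribution of the MI}
The convergence~\eqref{clt} below is Theorem~1 of~\cite{zsl}. The identity matrix in~\eqref{V} is printed there as $\BI_M$, and with its correct size in Lemma~3 of that paper.

\begin{theorem}[CLT for the MI]
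\label{main}
Fix $\zeta>0$, and let the Gaussian channel~\eqref{model} satisfy \textbf{A.1}--\textbf{A.3}. Then
\begin{equation}
\label{V}
V_M(\zeta)=-\log\det(\BI_{2M}-\BB_M)
\end{equation}
is well defined, bounded, and bounded away from zero, and
\begin{equation}
\label{clt}
\frac{C_M(\zeta)-\E C_M(\zeta)}{\sqrt{V_M(\zeta)}}\xrightarrow[M\to\infty]{\mathcal D}\mathcal N(0,1).
\end{equation}
Moreover, $\E C_M(\zeta)-\overline C_M(\zeta)=O(M^{-1/2})$.
\end{theorem}

The last assertion allows us to center~\eqref{clt} at $\overline C_M(\zeta)$. Since distribution functions converge uniformly when their limit is continuous, we obtain a precise form of the approximation in~\cite[Proposition~1]{zsl}.

\begin{proposition}[Outage probability]
\label{outage}
Under the assumptions of Theorem~\ref{main},
\[
\sup_{R\in\mathbb R}\left|\mathbb P\big(C_M(\zeta)<R\big)-\Phi\left(\frac{R-\overline C_M(\zeta)}{\sqrt{V_M(\zeta)}}\right)\right|\xrightarrow[M\to\infty]{}0 .
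\]
\end{proposition}

\subsubsection{Comparison with Existing Works}
The CLT and the formula~\eqref{V} are due to~\cite{zsl}; what is new here is the proof. The arXiv version of~\cite{zsl} notes that its first-order result does not give $\E C_M-\overline C_M\to0$, which Proposition~\ref{outage} requires. We do not claim that our rate for this bias is sharp, and a better one is known in the separable case~\cite{dumont}. The column-wise proofs in~\cite{hln08,hkns} treat narrower channel structures but allow non-Gaussian entries, which ours does not.

\section{Proof of Theorem~\ref{main}}
\label{sec_proof}

We first write the MI as $\overline C_M$ plus a martingale plus a remainder. The stochastic tools are It\^o's formula and the It\^o isometry~\cite[Chapter~IV]{ry}. We also use Gr\"onwall's inequality: if $\alpha,\beta\ge0$ and a bounded measurable $f\ge0$ satisfies $f(t)\le\alpha+\beta\int_0^tf(s)\,\dd s$ on $[0,1]$, then $f\le\alpha e^{\beta}$.

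Put $n=N+M$ and $\eta=\sqrt\zeta$, and drop the argument $\zeta$. The indices $a,b,c,p,q$ run over $[n]$, and $t\in[0,1]$. The letter $K$ denotes a constant that may change from line to line and depends only on $\zeta$, $\sigma_{\max}$, and $\sup_MN/M$.

Let the entries of $\BX_t$ be independent circular complex Brownian motions with $\E|[\BX_t]_{i,j}|^2=t/M$, and let $\BH_t=\BA+\Sig^{\circ\frac12}\odot\BX_t$. Then $\BH_0=\BA$, and we may take $\BH=\BH_1$. Define
\[
\BW_t=\begin{bmatrix}\zero&\BH_t\\-\BH_t^H&\zero\end{bmatrix},\qquad
\BS=\frac1M\begin{bmatrix}\zero&\Sig\\ \Sig^T&\zero\end{bmatrix},\qquad
\Bv=\eta\,(\widetilde\delta_1,\dots,\widetilde\delta_N,\delta_1,\dots,\delta_M)^T .
\]
As the fading grows, we lower the diagonal along a straight line:
\begin{equation}
\Bw_t=\eta\one+(1-t)\Bv,\qquad \BZ_t=\diag(\Bw_t)+\BW_t,\qquad \BG_t=\BZ_t^{-1}.
\end{equation}
Let $\Bg_t$ be the vector of diagonal entries of $\BG_t$, and set
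\begin{equation}
\eps_t=\Bg_t-\Bg_0,\qquad \BR_t=\BG_t\odot\BG_t^*,\qquad \BL_t=\BS\BR_t .
\end{equation}

Since $\BW_t$ is skew-Hermitian, $\Re(\mathbf x^H\BZ_t\mathbf x)\ge\eta\|\mathbf x\|^2$ for every $\mathbf x$. Thus $\BG_t$ exists, and on every sample path
\begin{equation}
\label{apriori}
\|\BG_t\|\le\frac1\eta,\qquad 0\le[\BS]_{a,b}\le\frac KM,\qquad \|\BS\|_F\le K,\qquad
0\le[\BL_t]_{a,b}=\sum_c[\BS]_{a,c}|[\BG_t]_{c,b}|^2\le\frac KM .
\end{equation}
The diagonal blocks of $\BZ_t$ and their Schur complements are positive definite. Hence $\Bg_t$ has positive entries and $\det\BZ_t>0$. At $t=1$, the Schur complement formula gives $\log\det(\BZ_1/\eta)=C_M$. At $t=0$, we recover the deterministic quantities of Section~\ref{sec_main}.

\begin{lemma}
\label{dict}
The following identities hold:
\[
\text{(i) }\ \BS\Bg_0=\Bv,\qquad
\text{(ii) }\ \log\det(\BZ_0/\eta)-\tfrac12\Bg_0^T\BS\Bg_0=\overline C_M,\qquad
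\text{(iii) }\ \det(\BI_n-\BL_0)=\det(\BI_{2M}-\BB_M).
\]
\end{lemma}
\begin{proof}
This is the block inversion of $\BZ_0$, written out in the Appendix.
\end{proof}

By independence and circularity,
\begin{equation}
\label{cov}
[\dd\BW_t]_{a,b}\,[\dd\BW_t]_{p,q}^*=[\BS]_{a,b}\,1_{\{(a,b)=(p,q)\}}\,\dd t .
\end{equation}
Since $[\BW_t]_{q,p}=-[\BW_t]_{p,q}^*$, this gives $\dd\BW_t\,\BG_t\,\dd\BW_t=-\diag(\BS\Bg_t)\,\dd t$. By Lemma~\ref{dict}(i), $\dd\BZ_t=\dd\BW_t-\diag(\BS\Bg_0)\,\dd t$. Both $\BG_t$ and $\log\det\BZ_t$ are smooth functions of $(t,\BH_t)$, so It\^o's formula yields
\begin{align}
\dd\BG_t&=-\BG_t\,\dd\BZ_t\,\BG_t+\BG_t\,\dd\BW_t\,\BG_t\,\dd\BW_t\,\BG_t
=-\BG_t\big(\dd\BW_t+\diag(\BS\eps_t)\,\dd t\big)\BG_t,\label{dG}\\
\dd\log\det\BZ_t&=\Tr(\BG_t\,\dd\BZ_t)-\tfrac12\Tr(\BG_t\,\dd\BW_t\,\BG_t\,\dd\BW_t)
=\Tr(\BG_t\,\dd\BW_t)+\big(\tfrac12\Bg_t^T\BS\Bg_t-\Bg_t^T\BS\Bg_0\big)\dd t.\label{dlog}
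\end{align}
As $\BS$ is symmetric, the drift in~\eqref{dlog} equals $\frac12\eps_t^T\BS\eps_t-\frac12\Bg_0^T\BS\Bg_0$. Integrating and using Lemma~\ref{dict}(ii), we obtain the exact identity
\begin{equation}
\label{decomp}
C_M=\overline C_M+m_1+\frac12\int_0^1\eps_t^T\BS\eps_t\,\dd t,\qquad m_t=\int_0^t\Tr(\BG_s\,\dd\BW_s).
\end{equation}
The process $m_t$ is a centered martingale, since its integrand is bounded. It is real, since all other terms in~\eqref{dlog} are real. By~\eqref{cov} and~\eqref{apriori},
\begin{equation}
\label{qv}
\langle m\rangle_1=\int_0^1\sum_{a,b}[\BS]_{a,b}|[\BG_t]_{b,a}|^2\,\dd t=\int_0^1\Tr\BL_t\,\dd t\le K .
\end{equation}
Three steps remain. We bound the remainder in~\eqref{decomp}, show that $\langle m\rangle_1$ is close to $V_M$, and then bound $V_M$ from below and conclude.

\subsection{Step 1: Bound on the remainder}

The next lemma controls all the error terms in the proof.

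\begin{lemma}
\label{key}
We have $\|\BS\eps_t\|_{L^2}\le KM^{-1/2}$. Moreover, if $\BU_s$ is a continuous adapted $n\times n$ matrix process with $\|\BU_s\|_F\le u$ for a deterministic $u$, then
\begin{equation}
\label{keyb}
\left\|\int_0^t\Tr(\BU_s\,\dd\BG_s)\right\|_{L^2}\le\frac{Ku}{\sqrt M}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{dG},
\[
\Tr(\BU_s\,\dd\BG_s)=-\Tr(\BG_s\BU_s\BG_s\,\dd\BW_s)-\Tr\big(\BG_s\BU_s\BG_s\diag(\BS\eps_s)\big)\,\dd s,
\]
and $\|\BG_s\BU_s\BG_s\|_F\le u/\zeta$. Apply the It\^o isometry and~\eqref{cov} to the first term, and the Cauchy--Schwarz inequality to the second. This gives
\begin{equation}
\label{pre}
\left\|\int_0^t\Tr(\BU_s\,\dd\BG_s)\right\|_{L^2}\le u\,h(t),\qquad
h(t)=\frac1\zeta\left(\frac{\sigma_{\max}}{\sqrt M}+\int_0^t\|\BS\eps_s\|_{L^2}\,\dd s\right).
\end{equation}
If $\BU_s$ is the diagonal matrix formed from the $a$-th row of $\BS$, the integral on the left is $[\BS\eps_t]_a$. Squaring and summing over $a$, we get
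\[
\|\BS\eps_t\|_{L^2}\le\|\BS\|_F\,h(t)\le Kh(t).
\]
Therefore $h(t)\le KM^{-1/2}+K\int_0^th(s)\,\dd s$. Gr\"onwall's inequality gives $h(t)\le KM^{-1/2}$, which proves both claims.
\end{proof}

Now let $\BU_s$ have a single nonzero entry, equal to $1$, in position $(a,a)$. Then~\eqref{keyb} reads $\|[\eps_t]_a\|_{L^2}\le KM^{-1/2}$, so $\|\eps_t\|_{L^2}\le K$. By~\eqref{decomp},
\begin{equation}
\label{step1}
\E\left|C_M-\overline C_M-m_1\right|\le\frac12\int_0^1\|\eps_t\|_{L^2}\|\BS\eps_t\|_{L^2}\,\dd t\le\frac K{\sqrt M}.
\end{equation}
Since $\E m_1=0$, this also proves $|\E C_M-\overline C_M|\le KM^{-1/2}$.

\subsection{Step 2: Evaluation of the quadratic variation}

\subsubsection{A Riccati equation for $\BL_t$}
By~\eqref{cov} and~\eqref{dG},
\[
\dd|[\BG_t]_{c,b}|^2=2\Re\big([\BG_t]_{c,b}^*\,\dd[\BG_t]_{c,b}\big)+\sum_{p,q}|[\BG_t]_{c,p}|^2[\BS]_{p,q}|[\BG_t]_{q,b}|^2\,\dd t .
\]
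The last sum is $[\BR_t\BS\BR_t]_{c,b}$. Multiplying by $[\BS]_{a,c}$ and summing over $c$, we find
\begin{equation}
\label{riccati}
\BL_t=\BL_0+\int_0^t\BL_s^2\,\dd s+\BE_t,\qquad
[\BE_t]_{a,b}=2\Re\int_0^t\sum_c[\BS]_{a,c}[\BG_s]_{c,b}^*\,\dd[\BG_s]_{c,b}.
\end{equation}
The integral defining $[\BE_t]_{a,b}$ has the form in~\eqref{keyb}, where only the $b$-th row of $\BU_s$ is nonzero and $[\BU_s]_{b,c}=[\BS]_{a,c}[\BG_s]_{c,b}^*$. By~\eqref{apriori}, $\|\BU_s\|_F\le K/M$. Hence
\begin{equation}
\label{noise}
\|[\BE_t]_{a,b}\|_{L^2}\le KM^{-3/2}.
\end{equation}

\subsubsection{The noiseless solution}
To solve~\eqref{riccati} without $\BE_t$, we bound the powers of $\BL_0$ by testing against a positive vector. This is a standard device for such variance matrices; see~\cite[Section~5]{hln08}. We have $\BG_0+\BG_0^H=\BG_0(\BZ_0^H+\BZ_0)\BG_0^H=2\BG_0\diag(\Bw_0)\BG_0^H$. The diagonal of this identity reads
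\begin{equation}
\label{ward}
\Bg_0=\BR_0\Bw_0 .
\end{equation}
By~\eqref{apriori}, the entries of $\Bw_0=\eta\one+\BS\Bg_0$ lie in $[\eta,w_{\max}]$, where $w_{\max}=\eta+\eta^{-1}\sigma_{\max}^2\sup_Mn/M$. Multiplying~\eqref{ward} by $\BS$ gives
\[
\BL_0\Bw_0=\Bw_0-\eta\one\le\kappa\Bw_0,\qquad \kappa=1-\eta/w_{\max}<1 .
\]
As $\BL_0$ has nonnegative entries, $\BL_0^k\one\le\eta^{-1}\BL_0^k\Bw_0\le K\kappa^k\one$ for all $k\ge0$. Thus $\BL_0$ has spectral radius at most $\kappa$, and by~\eqref{apriori} the entries of $\BL_0^{k+1}=\BL_0^k\BL_0$ lie in $[0,K\kappa^k/M]$. Therefore
\[
\BTh_t=\sum_{k\ge0}t^k\BL_0^{k+1}=\BL_0(\BI_n-t\BL_0)^{-1}
\]
has entries in $[0,K/M]$, and differentiation shows that $\BTh_t=\BL_0+\int_0^t\BTh_s^2\,\dd s$. By Lemma~\ref{dict}(iii),
\begin{equation}
\label{series}
\int_0^1\Tr\BTh_t\,\dd t=\sum_{k\ge1}\frac{\Tr\BL_0^k}{k}=-\log\det(\BI_n-\BL_0)=V_M .
\end{equation}
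In particular, $V_M$ is well defined and $0\le V_M\le K$.

\subsubsection{Comparison}
Let $f(t)=\max_{a,b}\|[\BL_t-\BTh_t]_{a,b}\|_{L^2}$. Subtracting the two integral equations gives
\[
\BL_t-\BTh_t=\BE_t+\int_0^t\big(\BL_s(\BL_s-\BTh_s)+(\BL_s-\BTh_s)\BTh_s\big)\,\dd s .
\]
Each entry of the integrand is a combination of $2n$ entries of $\BL_s-\BTh_s$, with coefficients bounded by $K/M$ on every sample path. With~\eqref{noise}, this yields $f(t)\le KM^{-3/2}+K\int_0^tf(s)\,\dd s$. Gr\"onwall's inequality gives $f\le KM^{-3/2}$. By~\eqref{qv} and~\eqref{series},
\begin{equation}
\label{step2}
\E\left|\langle m\rangle_1-V_M\right|\le n\int_0^1f(t)\,\dd t\le\frac K{\sqrt M}.
\end{equation}

\subsection{Step 3: Lower bound on the variance and Gaussianity}

Write $g_a=[\Bg_0]_a$. All terms of the series in~\eqref{series} are nonnegative, and $[\BL_0]_{a,b}\ge[\BS]_{a,b}\,g_b^2$. Hence
\begin{equation}
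\label{lower}
2V_M\ge\Tr\BL_0^2\ge\sum_{a,b}[\BS]_{a,b}^2\,g_a^2g_b^2\ge\|\BS\|_F^2\min_ag_a^4 .
\end{equation}
By~\eqref{ward} and \textbf{A.3}, $g_a\ge\eta[\BG_0\BG_0^H]_{a,a}\ge\eta\|\BZ_0\|^{-2}\ge\eta(w_{\max}+a_{\max})^{-2}$. By the Cauchy--Schwarz inequality, $\|\BS\|_F\ge\frac{2}{nM}\sum_{i,j}\sigma_{i,j}^2$, which is bounded away from zero by \textbf{A.1} and \textbf{A.2}. Thus $\inf_MV_M>0$.

Fix $\theta\in\mathbb R$ and put $\lambda=\theta/\sqrt{V_M}$, which is bounded in $M$. By It\^o's formula, $\exp(\jmath\lambda m_t+\frac12\lambda^2\langle m\rangle_t)$ is a local martingale. It is bounded by~\eqref{qv}, so its mean at $t=1$ is $1$. Since $V_M$ and $\langle m\rangle_1$ both lie in $[0,K]$, the bound~\eqref{step2} gives
\[
\left|e^{\theta^2/2}\,\E e^{\jmath\lambda m_1}-1\right|
=\left|\E\, e^{\jmath\lambda m_1}\Big(e^{\lambda^2V_M/2}-e^{\lambda^2\langle m\rangle_1/2}\Big)\right|=O(M^{-1/2}).
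\]
By L\'evy's continuity theorem, $m_1/\sqrt{V_M}$ converges in distribution to $\mathcal N(0,1)$. By Step~1, $\E|C_M-\E C_M-m_1|\le KM^{-1/2}$, and~\eqref{clt} follows. This proves Theorem~\ref{main}.\hfill$\square$

\begin{remark}
\label{rem}
Theorem~\ref{main} and Proposition~\ref{outage} remain true if \textbf{A.3} is weakened to $\|\BA\|_F^2=O(M)$. This admits, for example, a rank-one LoS component that carries a fixed fraction of the channel power. Indeed, \textbf{A.3} was used only to bound $V_M$ from below. We have
\[
1=|[\BG_0\BZ_0]_{a,a}|^2\le[\BG_0\BG_0^H]_{a,a}[\BZ_0^H\BZ_0]_{a,a}\le\eta^{-1}g_a[\BZ_0^H\BZ_0]_{a,a},
\]
so the weaker assumption gives $\sum_ag_a^{-1}\le\|\BZ_0\|_F^2/\eta=O(M)$. By H\"older's inequality and~\eqref{lower},
\[
\Big(\frac{M}{\sigma_{\max}^2}\Big)^{1/3}\sum_{a,b}[\BS]_{a,b}\le\sum_{a,b}[\BS]_{a,b}^{2/3}\le(2V_M)^{1/3}\Big(\sum_ag_a^{-1}\Big)^{4/3}.
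\]
By \textbf{A.2}, the left side is at least a positive constant times $M^{4/3}$. Hence again $\inf_MV_M>0$.
\end{remark}

\section{Conclusion and Future Works}
\label{sec_con}

For non-centered non-separable Gaussian channels, the CLT of~\cite{zsl} follows from the identity~\eqref{decomp} and two applications of Gr\"onwall's inequality. The constant term of the identity is the deterministic equivalent of the MI, and the variance is the integrated trace of the solution of a Riccati equation. Our constants grow rapidly as $\zeta\to0$, and the Brownian embedding uses Gaussianity. It would be of interest to find equally short arguments for an SNR that grows with the dimensions and for non-Gaussian fading.

\appendix[Proof of Lemma~\ref{dict}]

By~\eqref{Tdef}, the two Schur complements of $\BZ_0$ are $(\eta\BT)^{-1}$ and $(\eta\widetilde{\BT})^{-1}$. Block inversion gives
\begin{equation}
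\label{G0}
\BG_0=\begin{bmatrix}\eta\widetilde{\Om}&\BA\\-\BA^H&\eta\Om\end{bmatrix}^{-1}
=\begin{bmatrix}\eta\BT&-\BT\BA\Om^{-1}\\ \Om^{-1}\BA^H\BT&\eta\widetilde{\BT}\end{bmatrix},\qquad
\zeta\widetilde{\BT}=\Om^{-1}-\Om^{-1}\BA^H\BT\BA\Om^{-1}.
\end{equation}

(i) The vector $\Bg_0$ lists the diagonal entries of $\eta\BT$ and then those of $\eta\widetilde{\BT}$. So $\BS\Bg_0=\Bv$ is the system~\eqref{fixed} multiplied by $\eta$.

(ii) We have $\det\BZ_0=\det(\eta\Om)/\det(\eta\BT)$, so $\det(\BZ_0/\eta)=\det\Om/\det(\zeta\BT)$. Also $\frac12\Bg_0^T\BS\Bg_0=\frac\zeta M\sum_{i,j}\sigma_{i,j}^2[\BT]_{i,i}[\widetilde{\BT}]_{j,j}$. Together these give~\eqref{Cbar}.

(iii) By~\eqref{G0}, the blocks of $\BR_0$ are
\[
[\BR^{(11)}]_{i,l}=\zeta|[\BT]_{i,l}|^2,\qquad
[\BR^{(12)}]_{i,k}=[\BR^{(21)}]_{k,i}=\frac{|[\BT\Ba_k]_i|^2}{(1+\delta_k)^2},\qquad
[\BR^{(22)}]_{j,k}=\zeta|[\widetilde{\BT}]_{j,k}|^2 .
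\]
Compare these with~\eqref{coef}, using the second identity in~\eqref{G0} for the off-diagonal entries of $\widetilde{\BT}$. We obtain
\[
\frac{\Sig^T\BR^{(12)}}{M}=\boldsymbol\Pi,\qquad
\frac{\Sig^T\BR^{(11)}\Sig}{\zeta M^2}=\boldsymbol\Gamma,\qquad
\zeta\BR^{(22)}=\boldsymbol\Xi+\widetilde{\boldsymbol\Lambda}.
\]
Therefore the matrices
\[
\BP=\begin{bmatrix}\zero&\Sig/(\zeta M)\\ \BI_M&\zero\end{bmatrix}\in\mathbb R^{n\times2M},\qquad
\BQ=\begin{bmatrix}\Sig^T/M&\zero\\ \zero&\zeta\BI_M\end{bmatrix}\in\mathbb R^{2M\times n}
\]
satisfy $\BP\BQ=\BS$ and $\BQ\BR_0\BP=\BB_M$. It follows that
\[
\det(\BI_n-\BL_0)=\det(\BI_n-\BP\BQ\BR_0)=\det(\BI_{2M}-\BQ\BR_0\BP)=\det(\BI_{2M}-\BB_M).
\]
This proves the lemma.\hfill$\square$

\end{document}
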